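# Interference-Free Rates on Degraded Gaussian Broadcast Channels with RMSI and Transmitter CSI: An Exact Criterion for Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a Gaussian broadcast channel with two legitimate receivers of unequal noise variances and a noisier eavesdropper. All three observe the same additive interference, which the transmitter knows non-causally, and each legitimate receiver knows the other's message. We ask for which interference both receivers can attain their interference-free capacities at once. For arbitrary interference of bounded power, this is possible if and only if the interference can be estimated with vanishing per-symbol error in Gaussian noise of every variance below the signal power plus the strong receiver's noise variance. The criterion is unchanged under weak individual secrecy. When the weak receiver operates at capacity, we determine the strong receiver's largest rate for every stationary ergodic interference, and the least leakage rate for every i.i.d. interference. We also find the least power at which some interference law permits both capacities under weak joint secrecy.

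## I. Introduction

In the broadcast channel (BC) of Cover [1], one transmitted signal must serve receivers of different quality. Side information can remove part of the resulting loss, and in Gaussian channels two kinds of it are known to be especially effective.

The first is channel state information (CSI) at the transmitter. Building on Gel'fand and Pinsker [2], Costa [3] showed that non-causally known Gaussian interference does not reduce capacity. Cohen and Lapidoth [4] and Erez, Shamai, and Zamir [5] removed the Gaussian assumption. Khisti et al. [6] showed that a loss does occur when a common message is sent to receivers that see different interference.

Known interference can also provide secrecy in the sense of Wyner [7]. Mitrpant, Vinck, and Luo [8] gave a sufficient condition for Gaussian interference to hide a message sent at full capacity. Chen and Vinck [9] obtained a general inner bound, and El-Halabi et al. [10] found the degraded Gaussian secrecy capacity to within half a bit.

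The second kind is receiver message side information (RMSI). If each receiver knows the other's message and there is no interference, both attain their single-user Gaussian capacities [11]. With transmitter CSI, Oechtering and Skoglund [12] gave inner and outer bounds, and found the capacity region when one receiver also knows the state. Asadi, Ong, and Johnson [13] solved further cases with an informed receiver. They report that the Gaussian case with CSI only at the transmitter had remained unsolved.

Pakravan, Ahmadzadeh, and Abed Hodtani [14] combined RMSI, CSI, and an eavesdropper. Their Theorem 5 lists both interference-free capacities as secrecy rates. These rates come from two different values of Costa's coefficient, one per receiver, so it does not follow that one code attains both. This suggests a question: *for which interference can one code attain both?* The law of the interference is irrelevant to a single receiver, but here it decides the answer.

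Our contributions, for interference of bounded power and weak secrecy, are the following.

- We give a necessary and sufficient condition for both capacities to be achievable, with no secrecy or with individual secrecy (Theorem 3). It assumes neither Gaussianity nor stationarity. Its converse is quantitative and has the best possible exponent (Theorem 2 and Remark 3).
- With the weak receiver at capacity, we find the strong receiver's largest rate for stationary ergodic interference (Theorem 4), and the least leakage for i.i.d. interference (Theorem 5). The latter gives the exact condition for joint secrecy at that rate.
- We find the least power at which some interference permits both capacities under joint secrecy (Theorem 7).

The converse uses the idea that a good code acts like Gaussian noise, due to Bustin, Poor, and Shamai [15] and to Polyanskiy and Wu [16], whose transport argument we adapt. The inner bound uses the single-auxiliary scheme of [9], [12], [14], analyzed with the Poisson method of [17], [18].

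Section II gives the models and definitions, and Section III proves the main results. Section IV treats Gaussian and structured interference. Section V concludes.

## II. Channel Models and Definitions

### A. Channel Models

Signals are vectors in $\mathbb R^n$ unless stated otherwise, and logarithms are natural. The outputs are
$$Y_k=X+S+N_k,\qquad N_k\sim\mathcal N(0,\sigma_k^2I),\qquad 0<\sigma_1^2<\sigma_2^2<\sigma_3^2 .$$
The strong receiver observes $Y_1$, the weak receiver $Y_2$, and the eavesdropper $Z=Y_3$. Only the marginal channels matter, so we take $Y_1\to Y_2\to Z$ to be physically degraded.

For each $n$, the interference $S$ has an arbitrary law with $E\|S\|^2\le nQ$. These laws are known to all parties and need not be related for different $n$. The messages $M_1,M_2$ are uniform on $\mathcal M_1,\mathcal M_2$, and $W=(M_1,M_2)$. The two messages, the interference, and the noise are independent.

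**Model 1: Complementary RMSI.** Each legitimate receiver knows the other's message.

**Model 2: Non-Complementary RMSI.** Receiver 2 knows $M_1$, and receiver 1 has no side information.

Theorem 6 treats Model 2. All other statements refer to Model 1.

### B. Definitions

**Definition 1:** A code consists of a possibly stochastic encoder $(W,S)\mapsto X$ with $E\|X\|^2\le nP$, where $P>0$, and a decoder for $M_j$ at receiver $j$. A pair $(R_1,R_2)$ is achievable if some sequence of codes has vanishing error probability and $\frac1n\log|\mathcal M_j|\to R_j$.

**Definition 2:** A sequence of codes has leakage $\ell$ if $\limsup\frac1nI(W;Z)\le\ell$. It is *jointly secret* if it has leakage $0$, and *individually secret* if $I(M_j;Z)=o(n)$ for $j=1,2$ (see [19]).

**Definition 3:** Let $C(x)=\frac12\log(1+x)$, and put
$$C_k=C(P/\sigma_k^2),\qquad \gamma_k=\frac1{P+\sigma_k^2},\qquad \alpha_k=P\gamma_k,$$
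$$\gamma_k'=\frac{\alpha_2^2}{P}+\frac{(1-\alpha_2)^2}{\sigma_k^2}=\gamma_k\left(1+\frac{P(\sigma_k^2-\sigma_2^2)^2}{\sigma_k^2(P+\sigma_2^2)^2}\right).$$
Let $G_b$ denote $S$ plus fresh $\mathcal N(0,I/b)$ noise, with $G_0$ empty. We call it an observation of precision $b$. Define
$$F_n(\gamma)=\tfrac1nI(S;G_\gamma),\qquad \Delta_{k,n}=F_n(\gamma_k')-F_n(\gamma_k).$$
Note that $\Delta_{2,n}=0$. If $S$ is the initial segment of a stationary process, the limits $F$ and $\Delta_k$ exist by subadditivity.

We write $\operatorname{mmse}(A|B)=E\|A-E[A|B]\|^2$. The symbol $\imath$ denotes information density, and $\phi_\tau$ is the density of $\mathcal N(0,\tau I)$. We use five published facts.

**(F1)** [20] If $A_b$ is a square-integrable $A$ plus $\mathcal N(0,I/b)$ noise independent of $(A,O)$, then $I(A;A_b|O)=\frac12\int_0^b\operatorname{mmse}(A|O,A_u)\,du$. The integrand is nonincreasing.

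**(F2)** [21] The quadratic Wasserstein distance satisfies $W_2^2(\mu,\mathcal N(s,\tau I))\le2\tau D(\mu\|\mathcal N(s,\tau I))$.

**(F3)** [22] In a fixed dimension, suppose $T_m\to T$ in law with bounded second moments. Then $h(T_m+N)\to h(T+N)$ for independent nondegenerate Gaussian $N$.

**(F4)** [17, Lemmas 3 and 4] Let $(u_i,\omega_i)$ be a Poisson process with intensity $\nu\times\mathrm{Leb}(\mathbb R_+)$. For a probability density $p$ with respect to $\nu$, the *$p$-order* sorts the points by increasing $\omega_i/p(u_i)$. The first point $u$ has law $p\,d\nu$. Given $u$, its rank in the $q$-order has mean at most $1+p(u)/q(u)$. This also holds conditionally when $p$ is chosen independently of the process and $q$ depends on the process only through $u$.

**(F5)** [23] For a stationary ergodic process with finite variance and finite differential entropy rate, $-\frac1n\log p(A^n)$ converges to that rate in probability.

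## III. Main Results

We first prove an inner and an outer bound for arbitrary interference, and then derive the exact results.

Let $X^*\sim\mathcal N(0,PI)$ be independent of $S$, and let $Y_k^*=X^*+S+N_k$. Take $U=X^*+\alpha_2S$. If $S$ takes $e^{O(n)}$ values, we also allow $U=(X^*,S)$. By the chain rule,
$$\Lambda_k:=\imath(U;Y_k^*)-\imath(U;S)=\imath(X^*;X^*+N_k)-\Gamma_k,\qquad \Gamma_k:=\imath(U;S|Y_k^*).\tag{1}$$
Here $\frac1n\imath(X^*;X^*+N_k)\to C_k$ in $L^1$. Since $Ee^{-\Gamma_k}\le1$, the negative part of $\Gamma_k$ has mean at most $1$.

**Theorem 1.** Suppose $\Pr\{\Lambda_j<n(R_j-\delta)\}\to0$ for $j=1,2$ and every $\delta>0$. Then $(R_1,R_2)$ is achievable with leakage $\limsup\frac1nE\Lambda_3^+$. If $R_1,R_2\ge C_3$, the codes can also be made individually secret.

**Remark 1:** If $E\Gamma_j=o(n)$, then $\Gamma_j/n\to0$ in $L^1$, so the hypothesis holds with $R_j=C_j$. For $U=X^*+\alpha_2S$, the variables $U$ and $Y_k^*-U$ are scaled observations of $S$ with independent noises and total precision $\gamma_k'$. Hence
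$$\Gamma_k=\imath(S;U,Y_k^*)-\imath(S;Y_k^*),\qquad E\Gamma_k=n\Delta_{k,n}.\tag{2}$$

**Proof.** Choose $\delta_n\to0$ so slowly that $n\delta_n\to\infty$ and the hypothesis holds with $\delta_n$. Let $|\mathcal M_j|=\lceil e^{n(R_j-2\delta_n)}\rceil$.

**Random Codebook:** Draw a Poisson process $\Phi$ as in (F4), with $\nu=P_U\times P_W$.

**Encoding:** Given $(W,S)$, select the first point in the $(P_{U|S}\times\delta_W)$-order, and let $\kappa$ be its index. Send the input determined by its $U$-component and $S$. Averaged over $\Phi$, the variables $(U,S,X,Y_k)$ have the starred law and are independent of $W$.

**Decoding:** Receiver 1 selects the first point in the $(P_{U|Y_1}\times P_{M_1}\times\delta_{M_2})$-order. Receiver 2 acts symmetrically.

**Analysis of Probability of Error:** By (F4), receiver $j$ errs with probability at most $E\min\{1,|\mathcal M_j|e^{-\Lambda_j}\}$. This vanishes if $R_j>0$. If $R_j=0$, there is only one message.

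**Equivocation Computation:** Write $W=(W',W'')$, where $W'$ is the part to be protected and $W''$ is uniform on $L\ge1$ values. Put $\Theta=(W',\Phi)$, which is independent of $(S,W'')$.

The pair $(\Theta,\kappa)$ determines $U$, and $Z$ is a noisy function of $(U,S)$. Therefore
$$I(\Theta,\kappa;Z)\le I(U;Z)+I(\Theta,\kappa;S|U)=E\Lambda_3+I(\kappa;S|\Theta).$$
Given $(S,\Theta)$, the variables $\kappa$ and $W''$ determine each other, so $H(\kappa|S,\Theta)=\log L$. Subtracting $I(\kappa;Z|\Theta)$ gives
$$I(W';Z|\Phi)\le I(\Theta;Z)\le E\Lambda_3-\log L+H(\kappa|Z,\Theta).$$

Let $r$ be the rank of the selected point in the $(P_{U|Z}\times\delta_{W'}\times P_{W''})$-order. Comparison with the law proportional to $r^{-1-1/n}$ gives
$$H(\kappa|Z,\Theta)\le H(r)\le(1+\tfrac1n)E\log r+\log(n+1).$$
By (F4) and Jensen's inequality, $E\log r\le E(\log L-\Lambda_3)^++\log2$, which is $O(n)$. The same argument with $P_U$ in place of $P_{U|Z}$ shows that $H(\kappa|\Theta)<\infty$, which justifies the subtraction. Thus
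$$I(W';Z|\Phi)\le E(\Lambda_3-\log L)^++O(\log n).\tag{3}$$
The choice $L=1$ bounds the joint leakage. For $W'=M_j$ and $R_{3-j}\ge C_3$, (1) shows that (3) is $o(n)$.

It remains to fix $\Phi$. Since $\|X^*\|^2/n\to P$ in $L^1$, Markov's inequality gives a set of codebooks of probability $1-o(1)$ with vanishing error and power at most $P+o(1)$. When $R_1,R_2\ge C_3$, we may also require individual leakages $o(n)$. Some codebook in this set has $I(W;Z)\le E\Lambda_3^++o(n)$.

Finally, let the encoder send $X=0$ with an independent probability $o(1)$. This restores the power constraint and preserves the other bounds. $\square$

**Theorem 2.** Let the interference be arbitrary, and let $0\le\epsilon<1$. If an achievable pair satisfies $R_j\ge C_j-\epsilon$ for $j=1,2$, then
$$\limsup_{n\to\infty}\Delta_{1,n}\le(K+15)\sqrt\epsilon,$$
where
$$K=\frac{\sqrt{2(P+\sigma_1^2)}\,(\sigma_2\beta+2\sqrt\beta)}{\alpha_1-\alpha_2},\qquad\beta=\gamma_1'-\gamma_1 .$$

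**Proof.** We use three lemmas about one output $Y=X+S+N$ with noise variance $t$. Each assumes
$$I(W;Y)\ge n\big(C(P/t)-\varepsilon\big),\qquad0\le\varepsilon\le1.\tag{4}$$
Put $\gamma=1/(P+t)$ and $\alpha=P\gamma$. Let $\mu$ be the law induced by the code, and let $\mu^*$ be the law obtained when $X$ is replaced by $X^*$.

**Lemma 1.** $D(\mu_{SY}\|\mu_{SY}^*)+I(W;S|Y)\le n\varepsilon$.

*Proof.* Since $W$ and $S$ are independent,
$$I(W;Y)+I(W;S|Y)=I(W;Y|S)\le h(Y|S)-h(N).$$
The power constraint gives $D(\mu_{SY}\|\mu^*_{SY})\le\frac n2\log2\pi e(P+t)-h(Y|S)$. Add the two bounds and use (4). $\square$

**Lemma 2.** For $V=X+\alpha S$ and every $b>0$,
$$\operatorname{mmse}(V|W,Y,G_b)\le2n\varepsilon\,(t+1/b).$$

*Proof.* Let $\theta=b(P+t)$, and make the invertible change of variables
$$A=Y-(1-\alpha)G_b=V+N_A,\qquad B=Y+\theta G_b=X+(1+\theta)S+N_B.$$
The noises $N_A,N_B$ are independent, because their covariance per coordinate is $t-(1-\alpha)\theta/b=0$. Their variances satisfy
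$$t_A=t+\frac{(1-\alpha)^2}b,\qquad t_B=t+\theta(P+t),\qquad\frac1{t_A}+\frac1{t_B}=\frac1t .$$

Put $c=\alpha/(1+\theta)=P/(P+t_B)$. The interference cancels in
$$A-cB=(1-c)X-cN_B+N_A,$$
whose power is at most $t_A+Pt_B/(P+t_B)$. Also, $I(W;B)\le I(W;B|S)\le nC(P/t_B)$. Hence
$$\begin{aligned}
I(W;Y)+I(V;A|W,B)&\le I(W;B)+I(W,V;A|B)\\
&\le nC(P/t_B)+h(A-cB)-h(N_A)\\
&\le\frac n2\log\left[\Big(1+\frac P{t_B}\Big)\Big(1+\frac{Pt_B}{t_A(P+t_B)}\Big)\right]=nC(P/t).
\end{aligned}$$
So $I(V;A|W,B)\le n\varepsilon$. By (F1), this information is at least $\operatorname{mmse}(V|W,A,B)/(2t_A)$. $\square$

**Lemma 3.** For every $b\ge0$, $\left|\frac1nI(S;Y,G_b)-F_n(\gamma+b)\right|\le7\sqrt\varepsilon$.

*Proof.* Put $\tau=1/(\gamma+b)$ and $\bar Y=\tau(\gamma Y+bG_b)$. Under $\mu^*$, the statistic $\bar Y$ is sufficient for $S$, and $\xi=\bar Y-S$ is $\mathcal N(0,\tau I)$ and independent of $S$. The information density under $\mu^*$ is therefore $f(S,\bar Y)$, where
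$$f(s,y)=\log\phi_\tau(y-s)-\log E\phi_\tau(y-S).$$
By Lemma 1 and data processing,
$$I(S;Y,G_b)-E_\mu f=D(\mu_{SYG_b}\|\mu^*_{SYG_b})-D(\mu_{YG_b}\|\mu^*_{YG_b})\in[0,n\varepsilon].\tag{5}$$

As a function of $y$, $f$ is affine minus a log-Laplace transform, and hence concave. Its gradient is $(s-m(y))/\tau$, where $m(y)=E_{\mu^*}[S|\bar Y=y]$.

Under $\mu^*$ we have $S-m=E[\xi|\bar Y]-\xi$, so $E_{\mu^*}\|S-m\|^2\le n\tau$. The Cauchy–Schwarz and Jensen inequalities also give
$$E_{\mu^*}e^{\|S-m\|^2/(16\tau)}\le E_{\mu^*}e^{\|\xi\|^2/(4\tau)}=2^{n/2}.$$
The Donsker–Varadhan inequality then yields
$$E_\mu\|S-m\|^2\le16\tau n\left(\varepsilon+\tfrac12\log2\right)\le22n\tau .$$

By (F2), applied conditionally on $S$, the two versions of $\bar Y$ can be coupled with mean squared distance at most $2\tau n\varepsilon$. Apply the tangent inequality for $f$ at each endpoint, followed by Cauchy–Schwarz:
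$$-n\sqrt{44\varepsilon}\le E_\mu f-E_{\mu^*}f\le n\sqrt{2\varepsilon}.$$
Since $E_{\mu^*}f=nF_n(\gamma+b)$, (5) completes the proof. $\square$

We return to Theorem 2. Fano's inequality gives
$$nR_j\le I(M_j;Y_j|M_{3-j})+o(n)\le I(W;Y_j)+o(n).\tag{6}$$
Thus (4) holds at both receivers with $\varepsilon=\epsilon+o(1)$.

Apply Lemma 2 to $X+\alpha_1S$ at $Y_1$ and to $X+\alpha_2S$ at $Y_2$. The output $Y_2$ is degraded from $Y_1$, and the two estimated vectors differ by $(\alpha_1-\alpha_2)S$. Therefore
$$\operatorname{mmse}(S|W,Y_1,G_b)\le\frac{8n\varepsilon(\sigma_2^2+1/b)}{(\alpha_1-\alpha_2)^2}.$$
Estimating $S$ by $Y_1$ bounds the same error by $n(P+\sigma_1^2)$. Take the geometric mean of the two bounds and integrate over $0<b<\beta$. By (F1),
$$I(S;G_\beta|W,Y_1)\le nK\sqrt\varepsilon .$$
Lemmas 3 and 1 now give
$$\begin{aligned}
n\Delta_{1,n}&\le I(S;G_\beta|Y_1)+14n\sqrt\varepsilon\\
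&\le I(S;W|Y_1)+I(S;G_\beta|W,Y_1)+14n\sqrt\varepsilon\le n(K+15)\sqrt\varepsilon .\qquad\square
\end{aligned}$$

**Theorem 3.** For arbitrary interference of bounded power, the following are equivalent:

(a) $(C_1,C_2)$ is achievable.

(b) $(C_1,C_2)$ is achievable with individual secrecy.

(c) $\Delta_{1,n}\to0$.

(d) $\frac1n\operatorname{mmse}(S|G_{1/\tau})\to0$ for every noise variance $0<\tau<P+\sigma_1^2$.

**Remark 2:** Condition (d) says that, up to an arbitrarily small noise margin, the strong receiver can recover the interference while treating the signal as Gaussian noise. An informed receiver is sufficient for (a) by [12]. Theorem 3 shows that, in this asymptotic sense, one is also necessary. In particular, (a) fails for every nonconstant i.i.d. interference.

**Proof.** Clearly (b) implies (a). Theorem 2 shows that (a) implies (c), and Theorem 1 with Remark 1 shows that (c) implies (b). Finally,
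$$\Delta_{1,n}=\frac12\int_{\gamma_1}^{\gamma_1'}\frac1n\operatorname{mmse}(S|G_\gamma)\,d\gamma .$$
The integrand is nonincreasing and at most $Q$, and $\gamma_1'>\gamma_1$. Hence (c) and (d) are equivalent. $\square$

**Theorem 4.** For stationary ergodic interference of finite power, the largest $R_1$ such that $(R_1,C_2)$ is achievable is $C_1-\Delta_1$. This pair is achievable with individual secrecy.

**Proof.** Take $U=X^*+\alpha_2S$. A Gaussian observation of $S$ is stationary and ergodic, so (2) and (F5) give $\Gamma_j/n\to\Delta_j$ in probability. Data processing gives $E\Lambda_1\ge E\Lambda_2$, so $C_1-\Delta_1\ge C_2>C_3$. Theorem 1 now proves achievability.

For the converse, (4) holds at $Y_2$ with $\varepsilon\to0$. We bound the two terms of $I(W;Y_1)=h(Y_1)-h(Y_1|W)$.

**Output Entropy:** Fix $d$, and let $(\tilde X,\tilde S)$ be a uniformly chosen one of the $\lfloor n/d\rfloor$ consecutive blocks of length $d$. The kernel $\mu^*_{Y_2|S}$ is memoryless, and all blocks of $S$ have the same law. By Lemma 1, superadditivity, and convexity, the law of $(\tilde X+\tilde N_2,\tilde S)$ is within divergence $n\varepsilon/\lfloor n/d\rfloor\to0$ of its starred version.

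Apply Pinsker's inequality, and divide the characteristic functions by that of $\tilde N_2$. This gives
$$(\tilde X,\tilde S)\to\mathcal N(0,PI_d)\times P_{S^d}\quad\text{in law}.\tag{7}$$
The fewer than $d$ remaining coordinates contribute $O(\log n)$ to the entropy. Subadditivity and (F3), followed by $d\to\infty$, give
$$\limsup\tfrac1n\big[h(Y_1)-h(N_1)\big]\le C_1+F(\gamma_1).\tag{8}$$

**Conditional Entropy:** Let $V=X+\alpha_2S$ and $1/t'=1/\sigma_1^2-1/\sigma_2^2$. Using fresh Gaussian noises $N',N''$ of variances $t',\eta$, put
$$Y'=X+S+N',\qquad A'=V+N''.$$
As an observation of $X+S$, the pair $(Y_2,Y')$ is equivalent to $Y_1$. Moreover, $(Y'-A')/(1-\alpha_2)$ is an observation of $S$ of precision $b_\eta=(1-\alpha_2)^2/(t'+\eta)$.

By Lemma 3 and the independence of $W$ and $S$, for every fixed $b,\eta>0$,
$$\begin{aligned}
nF_n(\gamma_2+b_\eta)-o(n)&\le I(X,S;Y_2,Y',G_b,A'|W)\\
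&\le h(Y_1|W)-h(N_1)+I(S;G_b)+I(V;A'|W,Y_2,G_b).
\end{aligned}$$
By (F1), the last two terms are at most $nbQ/2$ and $\operatorname{mmse}(V|W,Y_2,G_b)/(2\eta)$. The latter is $o(n)$ by Lemma 2.

Let $n\to\infty$ and then $b,\eta\to0$. Since $\gamma_2+b_0=\gamma_1'$ and $F$ is Lipschitz,
$$\liminf\tfrac1n\big[h(Y_1|W)-h(N_1)\big]\ge F(\gamma_1').$$
Together with (6) and (8), this gives $R_1\le C_1-\Delta_1$. $\square$

**Theorem 5.** For i.i.d. interference of finite power, $(R_1,C_2)$ is achievable with leakage $\ell\ge0$ if and only if
$$R_1\le C_1-\Delta_1\qquad\text{and}\qquad\ell\ge C_3-\Delta_3 .$$
In particular, joint secrecy is possible at $R_2=C_2$ exactly when $\Delta_3\ge C_3$, and it then causes no further rate loss.

**Proof.** For $U=X^*+\alpha_2S$, the law of large numbers gives $\Lambda_k/n\to C_k-\Delta_k$ in $L^1$. Theorem 1 proves achievability, and Theorem 4 bounds $R_1$. It remains to bound the leakage.

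Write $Y=Y_2$, with subscripts now denoting coordinates. Let $Y_{\sim i}$ be $Y$ without coordinate $i$, and let $J$ be an independent uniform index. Define
$$U_i=(W,S^{i-1},Y_{\sim i}),\qquad\tilde U=(J,U_J).$$
The noises in coordinate $J$ are independent of $(\tilde U,X_J,S_J)$. Since $Z_{\sim i}$ is $Y_{\sim i}$ plus independent noise,
$$I(W;Y)-I(W;Z)=\sum_iI(W;Y_i|Y^{i-1},Z)\le\sum_iI(U_i;Y_i|Z_i)\le nI(\tilde U;Y_J|Z_J).\tag{9}$$
Because $S$ is i.i.d., the posterior $\mu^*_{S|Y}$ is a product of identical kernels. Lemma 1 and the chain rule give
$$n\varepsilon\ge E\,D(\mu_{S|W,Y}\|\mu^*_{S|Y})=\sum_iE\,D(\mu_{S_i|U_i,Y_i}\|\mu^*_{S_i|Y_i})\ge nI(\tilde U;S_J|Y_J).\tag{10}$$
We pass to the limit using the following lemma, in which $X,S,Y,Z$ are scalar.

**Lemma 4.** Let $(X_m,S_m)\to(X,S)\sim\mathcal N(0,P)\times P_S$ in law, with bounded second moments. Let $Y_m\to Z_m$ be the outputs at noise variances $\sigma_2^2,\sigma_3^2$, with noises independent of $(U_m,X_m,S_m)$. If $I(U_m;S_m|Y_m)\to0$, then
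$$\limsup I(U_m;Y_m|Z_m)\le I(V;Y|Z),\qquad V=X+\alpha_2S .$$

*Proof.* Pass to a subsequence attaining the upper limit. Let $\pi_m$ be the conditional law of $(X_m,S_m)$ given $U_m$, and let $\rho_m$ be its second moment. Since $E\rho_m$ is bounded, the random pairs $(\pi_m,\rho_m)$ are tight for the weak topology. By Skorokhod's theorem, we may assume that they converge almost surely along a further subsequence.

Let $U$ be the limiting random measure, and draw $(X,S)$ from it. This pair has the stated marginal law.

By (F3), the output entropies under $\pi_m$ converge almost surely. They are bounded below by a constant and above by $\frac12\log2\pi e(\sigma_3^2+2\rho_m)$, so they are uniformly integrable. The unconditional entropies also converge by (F3). Hence
$$I(U_m;Y_m)\to I(U;Y),\qquad I(U_m;Z_m)\to I(U;Z).$$
Lower semicontinuity of divergence and Fatou's lemma give
$$I(U;S,Y)\le\liminf I(U_m;S_m,Y_m)=I(U;Y).$$
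Thus $U-Y-S$ is a Markov chain.

For bounded $\varphi$, put $g(v,s)=E[\varphi(U)|V=v,S=s]$. Given $(S,Y)=(s,y)$, the law of $V$ is $\mathcal N(\alpha_2y,\alpha_2\sigma_2^2)$. The Markov chain therefore says that the Gaussian convolution of $g(\cdot,s)$ is the same for $P_S$-almost every $s$.

Gaussian convolution is injective on $L^\infty$, so $g$ depends only on $v$, almost surely. It follows that $U-V-(Y,Z)$ is a Markov chain. Hence $I(U;Y)-I(U;Z)=I(U;Y|Z)\le I(V;Y|Z)$. $\square$

Lemma 4 applies by (10) and by (7) with $d=1$. By (1) and (2), $I(V;Y|Z)=C_2-(C_3-\Delta_3)$. Since $\frac1nI(W;Y)\to C_2$, (9) yields $\liminf\frac1nI(W;Z)\ge C_3-\Delta_3$. $\square$

**Theorem 6.** Apart from their assertions about individual secrecy, Theorems 1–5 hold in Model 2 with the first rate replaced by $R_1+R_2$.

**Proof.** After decoding $M_1$, receiver 1 can simulate receiver 2 and decode $M_2$. Hence $n(R_1+R_2)\le I(W;Y_1)+o(n)$. The converses use reliability only through (6), so they carry over.

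For achievability, receiver 1 uses the $(P_{U|Y_1}\times P_W)$-order. Its error bound then contains $|\mathcal M_1||\mathcal M_2|$ in place of $|\mathcal M_1|$. The bound on the joint leakage is unchanged. $\square$

## IV. The Gaussian and Structured Interference Versions

For i.i.d. $\mathcal N(0,Q)$ interference with $Q>0$, we have $F(\gamma)=C(Q\gamma)$, so
$$\Delta_k=C\left(\frac{PQ(\sigma_k^2-\sigma_2^2)^2}{\sigma_k^2(P+\sigma_2^2)^2(P+Q+\sigma_k^2)}\right).\tag{11}$$
Since $\Delta_1>0$, the two capacities listed in [14, Theorem 5] are not simultaneously achievable, even without secrecy.

Linear estimation gives $\frac1n\operatorname{mmse}(S|G_\gamma)\le Q/(1+Q\gamma)$, so (11) bounds $\Delta_{k,n}$ for every interference. At $R_2=C_2$, the Gaussian law is therefore both the worst i.i.d. law for the strong receiver and the best for secrecy. By Theorem 5 and (11), some i.i.d. interference of power at most $Q$ permits joint secrecy at $R_2=C_2$ if and only if
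$$Q(\sigma_3^2-2\sigma_2^2-P)\ge(P+\sigma_2^2)^2.\tag{12}$$
The sufficiency of (12) is due to [8]. Interference with memory permits both capacities under a weaker condition.

**Theorem 7.** There exists an interference of power at most $Q$ for which $(C_1,C_2)$ is achievable with joint secrecy if and only if
$$Q(\sigma_3^2-\sigma_2^2-P)\ge P(P+\sigma_2^2).\tag{13}$$

**Proof.** Condition (13) is equivalent to
$$C(Q\gamma_2)\ge C\big((P+Q)/\sigma_3^2\big).\tag{14}$$

For necessity, Lemma 1 and (F2) give $E\|E[X|S]\|^2=o(n)$, and hence $E\langle X,S\rangle=o(n)$. So $T=X+S$ has power at most $P+Q+o(1)$. Bounding $h(Y_2|Z)$ by the linear estimation error,
$$nC_2-o(n)\le I(W;Y_2|Z)\le I(T;Y_2|Z)\le nC\Big(\frac{P+Q}{\sigma_2^2}\Big)-nC\Big(\frac{P+Q}{\sigma_3^2}\Big)+o(n).$$
Since $C((P+Q)/\sigma_2^2)=C_2+C(Q\gamma_2)$, this gives (14).

For sufficiency, let $S$ be uniform on a capacity-achieving code for noise variance $P+\sigma_2^2$, with codewords of energy at most $nQ$. Its rate tends to $C(Q\gamma_2)$. Take $U=(X^*,S)$. By Fano's inequality, $E\Gamma_j=H(S|Y_j^*)=o(n)$ for $j=1,2$.

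Let $v=P+Q+\sigma_3^2$, and let $p$ be the density of $Y_3^*$. Then
$$\imath(U;Y_3^*)=nC\Big(\frac{P+Q}{\sigma_3^2}\Big)+\left[\frac{\|Y_3^*\|^2}{2v}-\frac{\|N_3\|^2}{2\sigma_3^2}\right]+\log\frac{\phi_v(Y_3^*)}{p(Y_3^*)}.$$
Given $S$, the bracket has nonpositive mean and variance $O(n)$. The positive part of the last term has mean at most $1$. Since $\imath(U;S)=nC(Q\gamma_2)+o(n)$, (14) gives $E\Lambda_3^+=o(n)$. Theorem 1 completes the proof. $\square$

Because (13) is strictly weaker than (12), the secrecy criterion of Theorem 5 does not extend to arbitrary interference.

**Remark 3:** The exponent $\frac12$ in Theorem 2 is optimal. For small $\rho>0$, let $S$ be uniform on a capacity-achieving code of power $Q$ for precision $(1+\rho)^2\gamma_1<\gamma_1'$. Then
$$\liminf\Delta_{1,n}\ge C\big(Q(1+\rho)^2\gamma_1\big)-C(Q\gamma_1),$$
which is of order $\rho$.

The interference $(1+\rho)S$ satisfies condition (d) at signal power $P-\rho^2Q$. Let $X'$ be the code supplied by Theorem 3, and send $X'+\rho S$. As above, $E\langle X',S\rangle=o(n)$, and the vanishing excess power is removed as in Theorem 1. Both rates are then within $O(\rho^2)$ of capacity.

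**Remark 4:** Theorem 3 needs the receivers to see the same interference. Suppose instead that $Y_2=X-S+N_2$, and that $a=\alpha_1+\alpha_2$ satisfies $a^2>\alpha_1$, as it does for large $P$.

By [24], there are lattices $\mathcal L$ with covering radius $\sqrt{nP}$, cell volume $(2\pi eP)^{n/2}e^{-o(n)}$, and minimum distance of order $\sqrt n$. Let $S$ be uniform on the points of $a^{-1}\mathcal L$ of norm at most $\sqrt{nQ}$. Following [5], draw independent uniform codewords $u(w)\in\mathbb R^n/\mathcal L$ and send $X=[u(W)-\alpha_1S]\bmod\mathcal L$. Since $aS\in\mathcal L$,
$$\alpha_jY_j\equiv u(W)+\alpha_jN_j-(1-\alpha_j)X\pmod{\mathcal L},\qquad j=1,2.$$
With high probability, the perturbation of $u(W)$ has energy at most $n(\alpha_j\sigma_j^2+o(1))$. A wrong codeword lies this close with probability at most $e^{-nC_j+o(n)}$. Thus $(C_1,C_2)$ is achievable.

If (d) held, the minimum distance would make $S$ decodable, and its rate would be at most $C(Q\gamma_1)$. But a volume comparison shows that $S$ takes at least $(a\sqrt{Q/P}-1)^n$ values. Hence (d) fails for large $Q$.

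## V. Conclusion

We have determined when dirty-paper coding and complementary RMSI give both receivers their interference-free capacities on the degraded Gaussian BC. For interference of bounded power, with no secrecy or with individual secrecy, this happens exactly when the strong receiver can asymptotically recover the interference in the sense of Theorem 3. With the weak receiver at capacity, two increments of the curve $F$ describe the performance. One is the strong receiver's loss for stationary ergodic interference, and the other determines the least leakage for i.i.d. interference.

We have not determined the rest of the capacity region. A joint-secrecy criterion for a prescribed interference with memory also remains open.
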